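# Influential Feature Coalitions: An Optimal Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

High dimensional explanations score sets of features, because features can achieve together what none achieves alone. We determine how much joint influence every classifier must contain.

We prove that every binary classifier with $n$ independent features has a set of $O(n/\log^2 n)$ features that can force one of the two labels on 99% of inputs. The features may have arbitrary ranges and distributions. This improves the $O(n/\log n)$ bound of Kahn, Kalai and Linial (1988) for uniform bits, and matches the construction of Ajtai and Linial (1993). Equivalently, the best one-round collective coin-flipping protocols tolerate $\Theta(n/\log^2 n)$ bad players, whatever the message length.

The proof rests on a dimension-free theorem about Banzhaf interactions: freezing a few features of a smooth game exposes a feature of large influence.

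## 1 Introduction

A feature-based explanation gives each input of a model its own score. Patel, Strobel and Zick [17] argue that such scores miss joint effects, and they justify the Banzhaf interaction index (BII) as a score for sets. Their work says how joint effects should be measured. We ask how large these effects have to be.

Consider a lender that approves an application if it passes at least one of many checklists. The checklists are disjoint. Each has about $\log_2 n$ items, and each item holds with probability $1/2$, so that roughly half of all applications are approved. This is the *tribes* function [2]. Every feature has Banzhaf index $\Theta(\log n/n)$, so no feature appears to matter. Yet the items of one checklist can force approval of every application.

Can a model avoid having a small controlling set? Ben-Or and Linial [2] raised this question for voting rules and coin flipping. The Kahn–Kalai–Linial (KKL) theorem [13] gives every balanced model on uniform bits a feature of influence $\Omega(\log n/n)$. Collecting such features one at a time yields a controlling set of size $O(n/\log n)$. In the other direction, Ajtai and Linial [1] constructed nearly balanced models whose controlling sets all have size $\Omega(n/\log^2 n)$. To our knowledge, this gap has remained open since.

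The lender shows that the KKL bound for a single feature cannot be improved. We close the gap by studying sets of features directly.

### 1.1 Our Contributions

Our main result (Theorem 2, Section 4) is that the Ajtai–Linial bound is optimal. For every fixed $\varepsilon>0$, every binary classifier on $n$ independent features has a set of $O(n/\log^2 n)$ features that can force some label with probability $1-\varepsilon$. Smaller coalitions get a proportional share. In a balanced model, for $n^{1-c}\le q\le n/\log^2 n$, some set of at most $q$ features has influence $\Omega(q\log^2 n/n)$.

Our main tool (Theorem 1, Section 3) concerns smooth games whose mean interaction order is $L^2$. At this order, bounds of KKL type give a feature of influence $e^{-O(L^2)}$. We show that after $e^{O(L)}$ features are frozen, some feature has influence $e^{-O(L)}$. Both of our bounds allow polynomial factors in the sensitivity and inverse variance of the game. The square root in the exponent is what gains the second logarithm.

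### 1.2 Related Work

**Feature Interactions:** BII is due to Grabisch and Roubens [10], and is axiomatized as a model explanation in [17]. Other interaction indices appear in [18, 20], and estimators in [19]. Bilodeau et al. [3] prove limits on what single-feature attributions reveal.

**Influence of Coalitions:** Ben-Or and Linial [2] introduced the influence of a set and the reduction to monotone functions. Bourgain et al. [4] extend KKL to product spaces, and we use their monotone rearrangement and binary encoding. Explicit resilient functions are constructed in [5, 15].

For general feature distributions, the one-at-a-time argument does not give a controlling set. Friedgut [9] conjectured that $o(n)$ features still suffice, and Filmus et al. [7] proved a bound of $O(n\log\log n/\log n)$ for arbitrarily biased bits. Theorem 2 implies both statements. We recall, but have not checked, a recent announcement of Friedgut's conjecture with a weaker rate by Chattopadhyay and Gurumukhani. We therefore claim no priority for the $o(n)$ statement, and our account of very recent work on coalitions may be incomplete.

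**Boosting by Restrictions:** That low total influence should produce a useful small restriction is the theme of Friedgut's and Bourgain's sharp threshold theorems [8], the isoperimetric conjectures of Kahn and Kalai [12], and global hypercontractivity [14]. Theorem 1 is in this spirit, but its proof uses only classical hypercontractivity. Lemma 4 is related to the sampling argument of [7]. Proposition A.1(ii) is a discrete form of Hamilton's gradient estimate [11].

## 2 Preliminaries

Logarithms are natural unless marked otherwise. The letters $C,c$ denote positive absolute constants, which may change between statements.

Let $N=\{1,\dots,n\}$ be the set of features. A *model* is a Borel function $f:X_1\times\dots\times X_n\to\{0,1\}$ on a product of standard Borel probability spaces, for example finite ones. We write $x^{Q\leftarrow z}$ for $x$ with the features in $Q$ overwritten by $z$. The function $f_{Q\leftarrow z}(x)=f(x^{Q\leftarrow z})$ is a *restriction* of $f$.

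A point $x$ is *locked at $b$ against $Q$* if $f(x^{Q\leftarrow z})=b$ for all $z$. Let $\ell_b(Q)$ be the probability of this event. The coalition $Q$ can *force* the label $b$ with probability $1-\ell_{1-b}(Q)$. Its *influence* is
$$\mathrm{Inf}_f(Q)=1-\ell_0(Q)-\ell_1(Q).$$

A *game* is a function $v:\{0,1\}^d\to\mathbb R$, where we identify sets with indicator vectors. Expectations and norms use the uniform distribution unless marked otherwise. The BII of a set $S$ is
$$I^v(S)=\frac1{2^{d-|S|}}\sum_{U\subseteq[d]\setminus S}\ \sum_{W\subseteq S}(-1)^{|S|-|W|}v(U\cup W).$$
These indices are the coefficients of the expansion $v(x)=\sum_S I^v(S)\prod_{j\in S}(x_j-\frac12)$. Thus the Fourier coefficients are $\hat v(S)=2^{-|S|}I^v(S)$. Once $J$ is frozen at $z$, the Banzhaf index of $i\notin J$ is
$$\sum_{S\subseteq J}I^v(S\cup i)\prod_{j\in S}\left(z_j-\tfrac12\right).\tag{1}$$

Let $x^j$ be $x$ with bit $j$ flipped, and let $\partial_jv(x)=v(x)-v(x^j)$. The *energy* and the *sensitivity* of $v$ are
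$$\mathcal E(v)=\frac14\sum_j\|\partial_jv\|_2^2=\sum_S|S|\,\hat v(S)^2,\qquad \mathrm{sens}(v)=\max_x\sum_j|\partial_jv(x)|.$$
We call $\mathcal E(v)/\mathrm{Var}(v)$ the *mean interaction order*.

The noise operator is $T_sv(x)=\sum_yP_s(x,y)v(y)$, where $P_s$ flips each bit independently with probability $\kappa_s=(1-e^{-s})/2$. It multiplies $\hat v(S)$ by $e^{-s|S|}$. For $s\le1$ we have $\kappa_s\ge s/4$. Noise, restriction, and composition with a 1-Lipschitz map do not increase sensitivity. We use the hypercontractive inequality [16, Chapters 9–10]:
$$\|T_sv\|_r\le\|v\|_p\qquad\text{if }1<p\le r\text{ and }e^{-2s}(r-1)\le p-1.\tag{2}$$

Finally, the *relative drop* of a positive function $F$ in direction $j$ is
$$\Delta_jF(x)=\left(1-\frac{F(x^j)}{F(x)}\right)_+\in[0,1].$$
Writing $h=F\Delta_jF$, we have $\partial_jF(x)=h(x)-h(x^j)$.

## 3 Hidden Influence in Smooth Games

The inputs on which a feature is pivotal may form a very small set. When the mean interaction order is low, such a set survives a little noise. We show that it must then be fairly dense in some subcube.

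Call $A\subseteq\{0,1\}^d$ *$L$-stable* if some nonzero $G\ge0$ supported on $A$ satisfies
$$\|T_{1/L}G\|_2\ge e^{-L}\|G\|_2.$$
An $L$-stable set is $L'$-stable for every $L'\ge L$.

### 3.1 Structural Result

Lemma 1 halves the stability parameter. Lemma 2 iterates this step, and Theorem 1 applies the outcome to pivotal sets. Two elementary estimates on relative drops are proved in Appendix A.

**Lemma 1.** *Let $L\ge8$ and $B\ge1$. Suppose $u:\{0,1\}^d\to[0,1]$ has $\mathrm{sens}(u)\le B$, and $\{u=1\}$ is $L$-stable. Then there are a set $J$ with $|J|\le(Be^L)^C$ and an assignment $z$ to $J$ such that*
$$\{x:\ T_{2/L}u(x^{J\leftarrow z})\ge e^{-17L}\}$$
*is $(L/2)$-stable.*

*Proof.* Put
$$T=T_{1/L},\quad \gamma=\frac1{4L},\quad p=2-\gamma,\quad u_0=\max(u,e^{-17L}),\quad w=(Tu_0)^{1/2}.$$
Note that $0<w\le1$.

**Step 1: an extremal function.** Define
$$R=\max\{\|T(wg)\|_2:\ \|g\|_p=1\}.$$
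Let $G_0$ witness the stability of $\{u=1\}$, with $\|G_0\|_2=1$. By Cauchy–Schwarz, $(TG_0)^2\le T(G_0^2)\,w^2$. Hence $g_0=TG_0/w$ satisfies $\|g_0\|_p\le\|g_0\|_2\le1$, and
$$R\ge\|T^2G_0\|_2\ge\langle G_0,T^2G_0\rangle=\|TG_0\|_2^2\ge e^{-2L}.\tag{3}$$

Choose a maximizer $g$. Replacing it by $|g|$, we may assume $g\ge0$. Set $G=wg$ and $H=TG$, so that $\|H\|_2=R$. The Lagrange condition is
$$w\,T^2G=R^2g^{p-1}.\tag{4}$$
In particular, $g$ and $G$ are strictly positive.

Let $\nu$ be the probability measure with density $g^p=G\,T^2G/R^2$. Draw $x\sim\nu$, and then draw $y$ from
$$\pi_x(y)=\frac{P_{2/L}(x,y)\,G(y)}{T^2G(x)}.$$
The law of $(x,y)$ is proportional to $G(x)P_{2/L}(x,y)G(y)$. This is symmetric, so $y$ also has law $\nu$.

**Step 2: a norm bound.** Let $r=2/(1-\gamma)$. Since $(1+\gamma)/(1-\gamma)^2\le e^{16\gamma}=e^{4/L}$, inequality (2) gives $\|T^2g\|_r\le1$. By (4), $g^{1-\gamma}\le T^2g/R^2$. Taking $r$-norms gives $\|g\|_2^{1-\gamma}\le R^{-2}$. With (3), this yields
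$$\|G\|_2^2\le\|g\|_2^2\le e^{10L}.\tag{5}$$

**Step 3: first moments of the drops.** Write $a_j=\Delta_jG$ and $\theta_j=\mathbb E_\nu a_j$. By (4), $G$ is a constant multiple of
$$(Tu_0)^{p/(2p-2)}\,(T^2G)^{1/(1-\gamma)}.$$
Both exponents lie in $[1,2]$. Bernoulli's inequality therefore gives
$$a_j\le2\Delta_j(Tu_0)+\frac{\Delta_j(T^2G)}{1-\gamma}.\tag{6}$$
We have $\kappa_{2/L}\ge2\gamma$, and $y$ has law $\nu$. So Proposition A.1(i) gives $\mathbb E_\nu\Delta_j(T^2G)\le(1-2\gamma)\theta_j$. Averaging (6), we obtain
$$\theta_j\le2\,\mathbb E_\nu\Delta_j(Tu_0)+(1-\gamma)\theta_j.$$
At every point, $\sum_j\Delta_j(Tu_0)\le Be^{17L}$. Consequently
$$\sum_j\theta_j\le B_1:=8LBe^{17L}.\tag{7}$$

**Step 4: second moments of the drops.** Since $e^{-17L}\le u_0\le1$, Proposition A.1(ii) gives $\sum_j(\Delta_j(Tu_0))^2\le8L\cdot17L$ at every point. Applied to $G$, the same proposition gives
$$\mathbb E_\nu\sum_j(\Delta_j(T^2G))^2\le4L\,\mathbb E_{x,y}\log\frac{G(y)}{T^2G(x)}=4L\,\mathbb E_\nu\log\frac{G}{T^2G}.$$
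By Jensen's inequality, (3) and (5), the right side is at most $4L\log(\|G\|_2^2/R^2)\le56L^2$. Squaring (6) now yields
$$\sum_j\mathbb E_\nu a_j^2\le8(136+56)L^2=1536L^2.\tag{8}$$

**Step 5: features with small $\theta_j$ carry little energy.** We test the definition of $R$ on the function $ga_j$:
$$\|T(Ga_j)\|_2\le R\|ga_j\|_p=R(\mathbb E_\nu a_j^p)^{1/p}.$$
Recall that $\partial_jG(x)=(Ga_j)(x)-(Ga_j)(x^j)$, and that $T$ commutes with bit flips. Hence
$$\tfrac14\|\partial_jH\|_2^2\le R^2(\mathbb E_\nu a_j^p)^{2/p}.\tag{9}$$

Let $\eta=B_1^{-2}$. Separating the cases $a\ge\eta$ and $a<\eta$ shows that $a^p\le\eta^{-\gamma}a^2+\eta^{1/2}a$ for $a\in[0,1]$. By (7) and (8),
$$\sum_j\mathbb E_\nu a_j^p\le1537L^2\eta^{-\gamma}.$$
Set $\theta=\eta^2e^{-88L}$ and $J=\{j:\theta_j>\theta\}$. Then $|J|\le B_1/\theta\le(Be^L)^C$.

For $j\notin J$ we have $\mathbb E_\nu a_j^p\le\theta$, so $(\mathbb E_\nu a_j^p)^{2/p}\le\theta^{\gamma/2}\,\mathbb E_\nu a_j^p$. Also $\theta^{\gamma/2}\eta^{-\gamma}=e^{-11}$. Summing (9) over $j\notin J$ gives
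$$\sum_S|S\setminus J|\,\hat H(S)^2\le1537e^{-11}L^2R^2\le\frac{L^2}{16}R^2.$$
Let $T'$ apply the noise $T_{2/L}$ only to the bits outside $J$. By Jensen's inequality,
$$\|T'H\|_2^2=\sum_Se^{-4|S\setminus J|/L}\hat H(S)^2\ge e^{-L/4}R^2.\tag{10}$$

**Step 6: restricting the support.** Let $A=\{T^2u\ge e^{-17L}\}$ and $H'=H\mathbf 1_A$. By Cauchy–Schwarz, $H^2\le T^2u_0\cdot T(g^2)$. Outside $A$ we have $T^2u_0\le2e^{-17L}$. So (3) and (5) give
$$\|H-H'\|_2^2\le2e^{-7L}\le e^{-2L}R^2.$$
Together with (10), this implies
$$\|T'H'\|_2\ge(e^{-L/8}-e^{-L})R\ge e^{-L/2}\|H'\|_2,$$
and in particular $H'\ne0$.

The squares of the two outer norms are averages over assignments $z$ to $J$. Hence some nonzero restriction satisfies $\|T_{2/L}(H'_{J\leftarrow z})\|_2\ge e^{-L/2}\|H'_{J\leftarrow z}\|_2$. This restriction is supported on the set in the statement. ∎

**Lemma 2.** *Let $L,B\ge1$. Suppose $u:\{0,1\}^d\to[0,1]$ has $\mathrm{sens}(u)\le B$, and $\{u=1\}$ is $L$-stable. Then $u$ has mean at least $e^{-CL}$ on some subcube that fixes at most $(Be^L)^C$ bits.*

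*Proof.* Let $u^{(0)}=u$ and $L_r=2^{-r}L$. While $L_r\ge8$, apply Lemma 1 to $u^{(r)}$, obtaining $(J_r,z_r)$, and define
$$u^{(r+1)}=\min\left(1,\ e^{17L_r}\,(T_{2/L_r}u^{(r)})_{J_r\leftarrow z_r}\right).$$
By induction, $\{u^{(r)}=1\}$ is $L_r$-stable and $\mathrm{sens}(u^{(r)})\le Be^{34L}$. There are at most $L$ steps, so $\sum_r|J_r|\le(Be^L)^C$.

At the end, the set $A=\{u^{(r)}=1\}$ is 8-stable. Let $G$ be a witness, and let $p_0=1+e^{-1/4}$. By (2) and Hölder's inequality,
$$e^{-8}\|G\|_2\le\|G\|_{p_0}\le\Pr[A]^{1/p_0-1/2}\|G\|_2.$$
So the last function has mean at least an absolute constant $c$.

We now undo the steps. Suppose $u^{(r+1)}$ has mean at least $\alpha$ on a subcube that fixes the bits in $K$. Then $T_{2/L_r}u^{(r)}$ has mean at least $\alpha e^{-17L_r}$ on a subcube that fixes $K\cup J_r$. This mean is a weighted average of the means of $u^{(r)}$ on subcubes that fix $K\cup J_r$. One of those means is therefore at least $\alpha e^{-17L_r}$. After all steps, $u$ has mean at least $ce^{-34L}$ on a subcube that fixes $\bigcup_rJ_r$. ∎

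**Theorem 1.** *Let $L,B\ge1$. Let $v:\{0,1\}^d\to[0,1]$ be a nonconstant game with $\mathrm{sens}(v)\le B$ and mean interaction order at most $L^2$. Put $\Lambda=Be^L/\mathrm{Var}(v)$. Then there are a feature $i$, a set $J\not\ni i$ with $|J|\le\Lambda^C$, and an assignment $z$ such that*
$$\mathbb E\big[\,|\partial_iv(x)|\ \big|\ x_J=z\,\big]\ge\Lambda^{-C}.$$
*If $v$ is monotone, the left side is the sum (1) of Banzhaf interactions.*

*Proof.* Write $V=\mathrm{Var}(v)$ and $T=T_{1/L}$. By Jensen's inequality,
$$\sum_i\|T\partial_iv\|_2^2\ge4\sum_{S\ne\emptyset}e^{-2|S|/L}\hat v(S)^2\ge4Ve^{-2L}.$$
Let $\tau=Ve^{-2L}/B$ and $h_i=\partial_iv\cdot\mathbf 1[|\partial_iv|\ge\tau]$. The discarded parts satisfy
$$\sum_i\|\partial_iv-h_i\|_2^2\le\tau B=Ve^{-2L}.$$
The triangle inequality gives $\sum_i\|Th_i\|_2^2\ge Ve^{-2L}$. On the other hand, $\sum_i\|h_i\|_2^2\le4L^2V$. Hence some nonzero $h_i$ satisfies
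$$\|T|h_i|\|_2\ge\|Th_i\|_2\ge\frac{e^{-L}}{2L}\|h_i\|_2\ge e^{-2L}\|h_i\|_2.$$
It follows that $\{|\partial_iv|\ge\tau\}$ is $2L$-stable.

Apply Lemma 2 to $u=\min(1,|\partial_iv|/\tau)$, whose sensitivity is at most $2B/\tau$. Since $|\partial_iv|\ge\tau u$, both bounds follow. Finally, $|\partial_iv|$ does not depend on $x_i$, so we may remove $i$ from $J$. ∎

### 3.2 Explaining Our Bound

The extremal function in Lemma 1 locates the part of a set that best survives noise. No rare piece of that part can survive equally well, since it would then score higher. This is the content of (9), and it forces most of the remaining energy onto a short list of features. The list can be frozen. The sensitivity bound is what keeps it short, and the next example shows that some such bound is necessary.

**Example 1.** Let $v(x)$ be $\frac12+d^{-1/2}\sum_j(x_j-\frac12)$, clipped to $[0,1]$. Its variance and mean interaction order are $\Theta(1)$. However, $|\partial_iv|\le d^{-1/2}$ everywhere, so no restriction exposes an influential feature. Here $\mathrm{sens}(v)=\Theta(\sqrt d)$, so a polynomial loss in $B$ cannot be avoided.

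## 4 Feature Coalitions and BII

Two obstacles separate Theorem 1 from our goal. A classifier may have large sensitivity, and the small effects of different restrictions need not add up. Lemmas 3 and 4 address these in turn.

By Proposition A.3, it suffices to study monotone models on the uniform grid $[m]^n$, where $m=2^k<2n^4$. For a monotone $F:[m]^n\to[0,1]$, define
$$O_F(x)=\sum_i\left(F(x^{i\leftarrow m})-F(x^{i\leftarrow1})\right),\qquad \mathrm{Inf}_F(S)=\mathbb EF_{S\leftarrow m}-\mathbb EF_{S\leftarrow1}.$$
For monotone models, this agrees with our earlier definition of influence.

Given a monotone model $f$, let $f_{\lambda,\mu}(x)=\mathbb Ef(y)$. Here each $y_i$ independently equals $1$ with probability $\lambda$, equals $m$ with probability $\mu$, and equals $x_i$ otherwise. For $0<\beta\le1/2$, the *$\beta$-smoothing* of $f$ is
$$F=\beta^{-2}\int_0^\beta\!\!\int_0^\beta f_{\lambda,\mu}\,d\lambda\,d\mu.$$

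**Lemma 3.** *The $\beta$-smoothing is monotone, and at every point*
$$O_F\le\frac2\beta\,(f_{0,\beta}-f_{\beta,0})\le\frac2\beta.$$

*Proof.* Each $f_{\lambda,\mu}$ is an average of restrictions of $f$, so it is monotone. Differentiating gives
$$\left(\frac{\partial}{\partial\mu}-\frac{\partial}{\partial\lambda}\right)f_{\lambda,\mu}(x)=\mathbb E\,O_f(y)\ge(1-\lambda-\mu)\,\mathbb E\,O_f(y)=O_{f_{\lambda,\mu}}(x).$$
Integrate over the square. The function $f_{\lambda,\mu}$ increases with $\mu$ and decreases with $\lambda$. So each of the two derivative terms contributes at most $\beta(f_{0,\beta}-f_{\beta,0})$. ∎

The next lemma removes the effects of all small sets at once.

**Lemma 4.** *Let $F:[m]^n\to[0,1]$ be monotone, let $s\ge1$, and let $0<\delta<1$. There is a convex combination $\phi$ of restrictions of $F$, each fixing at most $Cs^2/\delta^5$ features, such that $\mathrm{Inf}_\phi(S)\le\delta$ whenever $|S|\le s$.*

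*Proof.* The quantity $\mathrm{Inf}_\phi(S)$ is linear in $\phi$. By the minimax theorem, it suffices to fix a distribution $\sigma$ on sets of size at most $s$ and find one restriction whose mean influence under $\sigma$ is at most $\delta$.

Put $M=\lceil36/\delta^2\rceil$ and $\eta=\delta/(M^2s)$. The set $Z=\{i:\Pr_{S\sim\sigma}[i\in S]\ge\eta\}$ has at most $s/\eta$ elements. Fix these features to $1$. Draw $S_1,\dots,S_M$ independently from $\sigma$. The sets $S_r\setminus Z$ are pairwise disjoint except with probability at most $\binom M2s\eta\le\delta/2$.

Draw $\xi$ uniformly from $\{-1,0,1\}^M$. The $r$-th *instruction* sets $S_r\setminus Z$ to $1$, leaves it free, or sets it to $m$, according as $\xi_r$ is $-1$, $0$ or $1$. Let $F^{(r)}$ be the restriction obtained by following all instructions except the $r$-th, with conflicts resolved in favor of the lowest index. It is independent of $S_r$, and it fixes at most $s/\eta+Ms\le Cs^2/\delta^5$ features.

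Condition on a disjoint outcome of the sets. Let $\Phi(\xi)\in[0,1]$ be the mean of $F$ after all $M$ instructions. Then
$$\sum_r\mathbb E_\xi\,\mathrm{Inf}_{F^{(r)}}(S_r)=\sum_r\mathbb E_\xi\left[\Phi(\xi^{r\leftarrow1})-\Phi(\xi^{r\leftarrow-1})\right]=3\,\mathbb E_\xi\Big[\Phi(\xi)\sum_r\xi_r\Big]\le3\sqrt M.$$
So for some $r$, the unconditional expectation of $\mathrm{Inf}_{F^{(r)}}(S_r)$ is at most $3/\sqrt M+\delta/2\le\delta$. By independence, some realization of $F^{(r)}$ is the restriction we need. ∎

**Lemma 5.** *There is $c_0>0$ such that the following holds for all large $n$. Let $f$ be a monotone model on $[m]^n$, where $m=2^k<2n^4$. Let $F$ be its $\beta$-smoothing, where $2n^{-c_0}\le\beta\le1/2$. Then some convex combination $\phi$ of restrictions of $F$, each fixing at most $\sqrt n$ features, satisfies*
$$\mathrm{Var}(\phi)<n^{-c_0}\qquad\text{or}\qquad\mathbb E\,O_\phi\ge c_0\,\mathrm{Var}(\phi)\log^2n.$$

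*Proof.* Take $\phi$ from Lemma 4 with $s=n^{1/20}$ and $\delta=n^{-1/20}$. Each restriction fixes at most $Cn^{7/20}\le\sqrt n$ features. Since
$$O_{F_{J\leftarrow z}}(x)\le O_F(x^{J\leftarrow z}),\tag{11}$$
Lemma 3 gives $O_\phi\le2/\beta$ everywhere.

Suppose both alternatives fail. Encode each feature in binary, so that $\phi$ becomes a game on $kn$ bits. Its sensitivity is at most $2k/\beta\le n^{2c_0}$. By Proposition A.2, $\mathcal E(\phi)\le\frac12\mathbb E\,O_\phi$. So its mean interaction order is at most $c_0\log^2n$.

Theorem 1 now applies with $\Lambda\le n^{3c_0+\sqrt{c_0}}$. Choose $c_0$ small enough that $\Lambda^C\le n^{1/21}$. We obtain a bit $j$ and a subcube, fixing at most $n^{1/21}$ bits, on which $|\partial_j\phi|$ has mean at least $n^{-1/21}$.

Let $S$ consist of the features that contain $j$ or a fixed bit. Then $|S|\le s$. By monotonicity,
$$|\partial_j\phi(x)|\le\phi(x^{S\leftarrow m})-\phi(x^{S\leftarrow1}).$$
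The right side does not depend on the fixed bits. Its mean on the subcube is therefore $\mathrm{Inf}_\phi(S)\le n^{-1/20}$, a contradiction. ∎

**Theorem 2.** *There are absolute constants $C,c>0$ such that every model $f$ on $n\ge2$ independent features has the following properties.*

*(a) For every $\varepsilon\in(0,1/2]$, there are a label $b$ and a coalition $Q$ that can force $b$ with probability at least $1-\varepsilon$, where*
$$|Q|\le C\,\frac{\log(1/\varepsilon)}{\varepsilon}\cdot\frac n{\log^2n}.$$

*(b) If $n\ge C$, $\mathrm{Var}(f)\ge n^{-c}$ and $n^{1-c}\le q\le n/\log^2n$, then some coalition $Q$ with $|Q|\le q$ satisfies*
$$\mathrm{Inf}_f(Q)\ge c\,\mathrm{Var}(f)\,\frac{q\log^2n}{n}.$$

*Proof.* Let $f^*$ be the monotone model given by Proposition A.3. Below, $\ell_b$ refers to $f^*$, and $\phi$ is the function that Lemma 5 gives for $f^*$.

We use one description of $\phi$ in both parts. The value $\phi(x)$ is the expectation of $f^*$ after a random set $W$ of features of $x$ is overwritten. The set and its new values are independent of $x$. It is the union of at most $\sqrt n$ features and a binomial random set of density at most $2\beta$.

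**(a)** Let $\beta=51/(c_0\varepsilon\log^2n)$. By taking $C$ large, we may assume that $n$ is large and $\beta\le1/2$, since otherwise $Q=N$ meets the bound. In particular, $\varepsilon\ge1/\log^2n$. Put $q=20\beta n+\sqrt n=O(\beta n)$. By Markov's inequality, $|W|\le q$ with probability at least $0.9$.

Start with $Q=\emptyset$. While both $\ell_0(Q)$ and $\ell_1(Q)$ exceed $\varepsilon/2$, add at most $q$ features that reduce one of them below $0.9$ times its current value. Neither probability increases when $Q$ grows, so there are $O(\log(1/\varepsilon))$ rounds. At the end, some label has locking probability at most $\varepsilon/2$ for $f^*$, and so at most $\varepsilon/2+1/n\le\varepsilon$ for $f$. It remains to show that the process cannot get stuck.

Suppose it is stuck at $Q$. Let $A_b$ be the set of points locked at $b$ against $Q$. For every fixed $W$ with $|W|\le q$, at least a $0.9$ fraction of $A_b$ remains locked against $Q\cup W$. Hence
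$$\mathbb E[\phi\mid A_1]\ge0.81,\qquad\mathbb E[\phi\mid A_0]\le0.19.$$
One of these conditional means differs from $\mathbb E\phi$ by at least $0.31$. Both sets have probability greater than $\varepsilon/2$, so $\mathrm{Var}(\phi)\ge\varepsilon/25\ge n^{-c_0}$. Lemmas 3 and 5 now give
$$\frac2\beta\ge\mathbb E\,O_\phi\ge\frac{c_0\varepsilon\log^2n}{25},$$
which contradicts the choice of $\beta$.

**(b)** Take $c\le\min(c_0/2,1/4)$. Let $\beta=q/(8n)$ and $V=\mathrm{Var}(f^*)$. Then $V\ge\mathrm{Var}(f)-1/n\ge\mathrm{Var}(f)/2$. By the Chernoff bound, $\Pr[|W|>q]\le e^{-q/12}$. Put
$$\iota=e^{-q/12}+\max_{|Q|\le q}\mathrm{Inf}_{f^*}(Q).$$
Then $\mathbb E|\phi-f^*|\le\iota$.

The same bound holds with $\phi$ replaced by any restriction of $f^*_{0,\beta}$ or $f^*_{\beta,0}$ that fixes at most $\sqrt n$ features. Thus Lemma 3 and (11) give $\mathbb E\,O_\phi\le4\iota/\beta$.

If $\iota<V/4$, then $\|\phi-f^*\|_2\le\sqrt V/2$, and so $\mathrm{Var}(\phi)\ge V/4\ge n^{-c_0}$. Lemma 5 then gives $4\iota/\beta\ge c_0V\log^2n/4$. Since $q\log^2n\le n$, in either case
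$$\iota\ge\min\left(\frac14,\frac{c_0}{128}\right)V\,\frac{q\log^2n}{n}.$$
The right side is $\Omega(n^{-2c})$. It dominates both $e^{-q/12}$ and the loss of $2/n$ in passing from $f^*$ to $f$. Decreasing $c$ completes the proof. ∎

**The order $n/\log^2n$ is optimal.** Ajtai and Linial [1] construct models on uniform bits with mean $1/2+o(1)$ in which, for each fixed $\alpha>0$, every set of $\alpha n/\log^2n$ features has influence $O(\alpha)$. For small $\alpha$, no such set can force either label with probability $0.9$.

Theorem 2 can also be read as a statement about BII. For a monotone model on uniform bits, the expansion in Section 2 gives
$$\mathrm{Inf}_f(Q)=\sum_{S\subseteq Q,\ |S|\text{ odd}}2^{1-|S|}I^f(S).$$
For the lender of Section 1, the singleton terms total only $O(|Q|\log n/n)$ for every $Q$. In the range of part (b), every balanced monotone model has a coalition of at most $q$ features whose full sum is $\Omega(q\log^2n/n)$. So when all individual Banzhaf indices are as small as KKL permits, higher-order interactions must supply almost all the influence of some coalition.

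## 5 Discussion and Future Work

No classifier on independent features can spread control more widely than the Ajtai–Linial construction does, up to a constant factor. Giving features more values or skewed distributions does not help.

The theorem has limits. The forced label cannot be prescribed: forcing our lender to reject 99% of applications requires $\Omega(n/\log n)$ features. We have not optimized the constants or the dependence on $\varepsilon$, and part (b) does not cover very small coalitions. The proof also gives no efficient way to find the coalition. Finding it from black-box queries would turn the bound into an explanation method. Another natural question is whether Theorem 1 improves the known attacks on coin-flipping protocols with several rounds [6].

## A Useful Technical Results

**Proposition A.1.** *Let $F$ be a positive function on $\{0,1\}^d$ and let $s>0$. Put $\kappa=\kappa_s$ and $\pi_x(y)=P_s(x,y)F(y)/T_sF(x)$. Then for every $x$:*

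*(i)* $\displaystyle\Delta_j(T_sF)(x)\le(1-\kappa)\,\mathbb E_{y\sim\pi_x}\Delta_jF(y)$ *for every $j$;*

*(ii)* $\displaystyle\sum_j(\Delta_j(T_sF)(x))^2\le\frac2\kappa\,\mathbb E_{y\sim\pi_x}\log\frac{F(y)}{T_sF(x)}.$

*Proof.* The ratio $P_s(x^j,y)/P_s(x,y)$ equals $(1-\kappa)/\kappa$ if $y_j\ne x_j$, and $\kappa/(1-\kappa)$ otherwise. In particular, it is at least $\kappa$.

(i) Let $h=F\Delta_jF\ge0$. Then
$$T_sF(x)-T_sF(x^j)=T_sh(x)-T_sh(x^j)\le(1-\kappa)T_sh(x).$$
Divide by $T_sF(x)$.

(ii) Let $\alpha_j=\Pr_{y\sim\pi_x}[y_j\ne x_j]$. The ratio above gives
$$1-\frac{T_sF(x^j)}{T_sF(x)}=\frac{1-2\kappa}{1-\kappa}\left(1-\frac{\alpha_j}\kappa\right).$$
Hence $\Delta_j(T_sF)(x)\le(\kappa-\alpha_j)_+/\kappa$.

The expectation in (ii) is the relative entropy of $\pi_x$ with respect to the product measure $P_s(x,\cdot)$. It is at least the sum of the relative entropies of the marginals. The relative entropy of Bernoulli$(\alpha_j)$ with respect to Bernoulli$(\kappa)$ is at least $(\kappa-\alpha_j)_+^2/(2\kappa)$. Summing over $j$ proves the claim. ∎

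**Proposition A.2.** *Let $\phi:[2^k]^n\to[0,1]$ be monotone. View it as a game on $kn$ bits by writing each $x_i-1$ in binary. Then $\mathcal E(\phi)\le\frac12\mathbb E\,O_\phi$.*

*Proof.* Fix all features but one. This leaves a nondecreasing function $h$ on $\{0,\dots,2^k-1\}$, with total increase $\omega$. The bit of weight $2^r$ splits the domain into $2^{k-1}$ pairs $\{a,a+2^r\}$. Each unit step lies between the endpoints of at most $2^r$ of these pairs. So flipping this bit changes $h$ by at most $2^{r-k+1}\omega$ on average. The sum over $r=0,\dots,k-1$ is at most $2\omega$.

Therefore $\sum_j\mathbb E|\partial_j\phi|\le2\,\mathbb E\,O_\phi$. The claim follows because $(\partial_j\phi)^2\le|\partial_j\phi|$. ∎

**Proposition A.3.** *Let $f$ be a model on $n\ge2$ independent features, and let $m$ be the power of two in $[n^4,2n^4)$. There is a monotone model $f^*$ on the uniform grid $[m]^n$ such that $|\mathbb Ef^*-\mathbb Ef|\le1/n$ and*
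$$\ell_b^f(Q)\le\ell_b^{f^*}(Q)+1/n\qquad\text{for all }b\text{ and }Q.$$

*Proof.* Draw $m$ independent samples of each feature, and let $\tilde f$ be $f$ evaluated on the resulting grid. Fix $b$ and $Q$. Consider the fraction of grid points that are locked at $b$ against $Q$ *for the original model*. (The locking event is coanalytic, hence measurable in the completed product measure.)

This fraction has mean $\ell_b^f(Q)$. Changing one of the $nm$ samples changes it by at most $1/m$. By McDiarmid's inequality, it deviates from its mean by more than $1/n$ with probability at most $2e^{-2m/n^3}\le2e^{-2n}$. There are $2^{n+1}$ pairs $(b,Q)$, so some choice of samples has no such deviation.

A grid point that is locked for $f$ is also locked for $\tilde f$. So $\tilde f$ satisfies the required inequalities. The bound on its mean is the case $Q=\emptyset$.

Now sort the values of $\tilde f$ into increasing order along every line in some direction $i$. This preserves the mean. We claim that it does not decrease any $\ell_b(Q)$.

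- If $i\in Q$, every set $\{x^{Q\leftarrow z}:z\in[m]^Q\}$ is a union of such lines. If the function was constant on this set, it remains so.
- If $i\notin Q$, fix the features outside $Q\cup i$. For $z\in[m]^Q$, let $A_z$ be the set of values of feature $i$ that give label $b$. The number of locked values is $|\bigcap_zA_z|\le\min_z|A_z|$. Sorting keeps each $|A_z|$ and makes these sets nested, so afterwards equality holds.

Each sorting step that changes the function increases the integer $\sum_x\tilde f(x)\sum_ix_i$. Repeated sorting therefore ends at a monotone model $f^*$. ∎
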